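# The exact price of fixed support in positive-definite modification of covariance matrix estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized covariance matrix estimator need not be positive definite (PD), and it is often repaired in a second step. Choi, Lim, Roy and Park showed that linear shrinkage does this without changing the support, while at most doubling the spectral-norm error. We determine how far a modification that sees only the initial estimate can improve this worst-case guarantee.

If the support may change, the best factor in every dimension $p\ge2$ is $c_*=1.1151$ (to four decimals), a root of $c^4-4c^3+4$. Soft thresholding of the eigenvalues attains it. The usual eigenvalue clipping has factor exactly $2/\sqrt3$, and this upper bound holds in every unitarily invariant norm.

If even one entry between two variables connected in the input pattern must remain zero, the best factor is exactly $2$. If the spectral range of the initial estimate is at most $m>2$ times its eigenvalue deficit, the best dimension-free factor with fixed support is $2m/(m+2)$. A linear shrinkage with an explicit target attains it. The factor $2$ is also approached on large star graphs when the support is correctly specified, and for thresholding estimators in a sequence of Gaussian models.

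## 1. Introduction

High-dimensional covariance matrices are commonly estimated by banding or thresholding the sample covariance matrix (Bickel and Levina, 2008; Rothman et al., 2009). These estimators are accurate and sparse, but they may have negative eigenvalues. One remedy builds positive definiteness (PDness) into a penalized criterion (Rothman, 2012; Xue et al., 2012). Another, which is our subject, modifies the estimate afterwards.

Choi et al. (2016) proposed a modification of the second kind, the fixed support PD (FSPD) estimator. Given an estimate $\widehat\Sigma$ and a cut-point $\epsilon$, they choose $\Phi(\widehat\Sigma)=\alpha\widehat\Sigma+(1-\alpha)\mu I$ with smallest eigenvalue at least $\epsilon$. Their Theorem 2 states that

$$\|\Phi(\widehat\Sigma)-\Sigma\|_2\le 2\,\|\widehat\Sigma-\Sigma\|_2 \tag{1}$$

for every $\widehat\Sigma$ and every true matrix $\Sigma$ whose eigenvalues exceed $\epsilon$. They also observe that neither the support constraint nor the linear form increases the spectral distance by which $\widehat\Sigma$ has to be moved.

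We ask whether the factor in (1) can be lowered, and whether these two restrictions remain free when the distance is measured to $\Sigma$. In the worst case the linear form is free, but the support constraint is not.

First, without a support constraint, the best factor in (1) for any $p\ge2$ is the root $c_*\approx1.1151$ of

$$c^4-4c^3+4=0 \tag{2}$$

in $(1,2)$, and an explicit rule attains it (Theorem 2). Eigenvalue clipping has the slightly larger factor $2/\sqrt3\approx1.1547$ (Theorem 1). The best bounds we know of for clipping were $1.1441$ and $\sqrt2$ (Goulart et al., 2020).

Second, suppose that a zero pattern is prescribed for the input, and that some or all of its zeros are prescribed for the output. For $p\ge2$ the best factor is then either $c_*$ or $2$. It equals $2$ precisely when the output must vanish at some pair of variables joined by a path in the input pattern (Theorem 3). For such patterns no method improves on (1), however much computation it uses.

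Third, (1) can be improved for inputs whose spectral range is bounded relative to their eigenvalue deficit. We find the exact dimension-free constant and the value of $\mu$ that attains it (Theorem 4).

Section 2 reviews existing modifications and defines the error factor. Sections 3 and 4 treat unrestricted and fixed supports, respectively; the latter includes the case of a correctly specified support. Section 5 exhibits the factor $2$ for thresholding estimators computed from Gaussian samples. Section 6 concludes.

**Notations:** Matrices are real, symmetric and $p\times p$ unless stated otherwise. The eigenvalues of $A$ are $\gamma_1(A)\le\dots\le\gamma_p(A)$, and $\widehat\gamma_i=\gamma_i(\widehat\Sigma)$. The matrix $A_+$ is obtained from $A$ by setting its negative eigenvalues to zero. We write $A\succeq B$ if $A-B$ is positive semidefinite. The spectral norm is $\|\cdot\|_2$, and $\|\cdot\|$ is a general unitarily invariant norm. The Schatten norm $\|\cdot\|_{(q)}$ is the $\ell_q$ norm of the singular values, so $q=1$ gives the trace norm. Projectors are orthogonal, and the $e_i$ are coordinate vectors.

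## 2. PD modifications and their error

### 2.1 Existing modifications

Eigenvalue clipping replaces $A$ by $A_+$. This is the Frobenius projection onto the positive semidefinite cone (Higham, 1988), so it does not increase the Frobenius error. In the spectral norm, the triangle inequality gives the factor $2$, which suffices to preserve convergence rates (Cai and Zhou, 2012).

The work closest to our Section 3 is that of Goulart et al. (2020, Section 2.2). By comparing the two error matrices blockwise in an eigenbasis of $A$, they lower the factor for clipping to $\sqrt2$. They also give a $2\times2$ example with limiting ratio $(\sqrt5+1)/(2\sqrt2)\approx1.1441$. We use the same block decomposition, and our examples share their device of sending an eigenvalue to infinity.

Clipping generally destroys zeros. Adding a multiple of the identity does not, as noted by El Karoui (2008), and this rule is the limit $\mu\to\infty$ of the FSPD estimator. Guillot and Rajaratnam (2012) and Damase and Pascoe (2026) study obstructions to thresholding rules that preserve PDness on their own. Our lower bounds concern arbitrary maps, which need not act entrywise or spectrally.

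### 2.2 The error factor

Subtracting $\epsilon I$ from the initial estimate, the modified estimate and the truth changes neither the errors nor the off-diagonal supports. In Sections 3 and 4 we therefore take $\epsilon=0$. We denote the input by $A$ and the output by $B\succeq0$.

An input $A\succeq0$ is left unchanged. Otherwise its *eigenvalue deficit* $t=-\gamma_1(A)$ is positive, and we define the *error factor*

$$\rho(A,B)=\sup_{\Sigma\succeq0}\frac{\|B-\Sigma\|_2}{\|A-\Sigma\|_2}.$$

By continuity, the supremum is the same over strictly PD matrices $\Sigma$, which is assumption (A1) of Choi et al. Taking $\Sigma$ large shows that $\rho\ge1$. The best constant in (1), for given classes of inputs and outputs, is $\sup_A\inf_B\rho(A,B)$. We write $\rho_{(q)}$ for the factor in the Schatten $q$-norm.

Weyl's inequality gives

$$t\le\|A-\Sigma\|_2\qquad\text{for all }\Sigma\succeq0, \tag{3}$$

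and hence $\rho(A,A+tI)\le2$. We also use the following standard consequence of the Schur complement criterion.

**(F)** If $K\succeq0$ and the quadratic form of $Y$ is positive definite on $\ker K$, then $Y+MK$ is PD for all sufficiently large $M$.

## 3. Modification without a support constraint

### 3.1 Eigenvalue clipping

We reduce clipping to the linear operation of deleting a diagonal block. The constant for that operation is known: it is the norm of the $2\times2$ triangular Schur multiplier (Angelos et al., 1992). We include a short proof of the bound we need.

**Lemma 1.** *For every projector $R$, every symmetric $E$ and every unitarily invariant norm, $\|E-RER\|\le(2/\sqrt3)\|E\|$.*

*Proof.* Extend the norm to complex matrices through their singular values. The matrix $D=R+\exp(\mathrm i\pi/3)(I-R)$ is unitary. Since $\sin(\pi/3)=\sin(2\pi/3)=\sqrt3/2$, a blockwise calculation gives

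$$DED-D^*ED^*=\mathrm i\sqrt3\,(E-RER).$$

The triangle inequality completes the proof. ∎

**Lemma 2.** *Let $\Sigma\succeq0$ and $E=A-\Sigma$. For every symmetric $U$ there is a projector $R$ such that $RUR\succeq0$, $RER\preceq0$ and*

$$\operatorname{tr}\{U(A_+-\Sigma)\}\le\operatorname{tr}\{U(E-RER)\}.$$

*Proof.* Let $Q$ project onto the negative eigenspace of $A$, and put $N=-QAQ\succeq0$. Then

$$A_+-\Sigma=E+N,\qquad QEQ=-N-Q\Sigma Q\preceq-N.$$

Let $R$ project onto the positive eigenspace of $QUQ$. Its range lies in that of $Q$. Hence $RER\preceq0$ and $RUR=(QUQ)_+\succeq QUQ$. It follows that

$$\operatorname{tr}(UN)=\operatorname{tr}(QUQ\,N)\le\operatorname{tr}(RUR\,N)\le-\operatorname{tr}(RUR\,QEQ)=-\operatorname{tr}(U\,RER).$$

Adding $\operatorname{tr}(UE)$ proves the claim. ∎

Together the lemmas give the sharp constant for clipping.

**Theorem 1 (Clipping).**

1. *For every symmetric $A$, every $\Sigma\succeq0$ and every unitarily invariant norm,*
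$$\|A_+-\Sigma\|\le\frac2{\sqrt3}\,\|A-\Sigma\|.$$
2. *For each $p\ge2$, this constant is sharp in the spectral norm and in the trace norm.*
3. *For $1\le q<\infty$, no modification has a smaller dimension-free factor than clipping in the Schatten $q$-norm:*
$$\sup_{p}\sup_{A\not\succeq0}\ \inf_{B\succeq0}\rho_{(q)}(A,B)=\sup_{p}\sup_{A\not\succeq0}\rho_{(q)}(A,A_+).$$

*Proof.* For part 1, choose a symmetric $U$ of dual norm one with $\operatorname{tr}\{U(A_+-\Sigma)\}=\|A_+-\Sigma\|$. Lemma 2 bounds this quantity by $\|E-RER\|$, and Lemma 1 applies.

For part 2, let $E$ and $R$ satisfy $RER\preceq0$, fix $\eta>0$, and set

$$A=RER+M(I-R),\qquad \Sigma=A-E+\eta R. \tag{4}$$

By (F), $\Sigma$ is PD for large $M$. Moreover,

$$A-\Sigma=E-\eta R,\qquad A_+-\Sigma=E-RER-\eta R.$$

The error ratio thus tends to $\|E-RER\|/\|E\|$ as $\eta\to0$. Take $R=e_1e_1^\top$ and, padding with zeros if $p>2$,

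$$E=\frac1{\sqrt3}\begin{pmatrix}-1&\sqrt2\\ \sqrt2&1\end{pmatrix}\qquad\text{or}\qquad E=-\frac13\begin{pmatrix}1&\sqrt2\\ \sqrt2&2\end{pmatrix}.$$

In the first case $\|E\|_2=1$, and $E-RER$ has the eigenvalue $2/\sqrt3$. In the second case $\|E\|_{(1)}=1$, and $E-RER$ has the eigenvalues $-(1\pm\sqrt3)/3$, so its trace norm is $2/\sqrt3$.

For part 3, let $c$ exceed the left side, so that $c>1$. Consider $k\times k$ matrices $A_0$ and $\Sigma_0\succeq0$, and put $E=A_0-\Sigma_0$ and $\Delta=\|(A_0)_+-\Sigma_0\|_{(q)}$. It suffices to show that $\Delta\le c\|E\|_{(q)}$. Choose $U$ and $R$ as in part 1, so that

$$\Delta\le\operatorname{tr}\{U(E-RER)\}.$$

If $RER=0$, we are done. Otherwise pad $E$, $U$ and $R$ with zeros to dimension $p>k$, and define $A\not\succeq0$ and $\Sigma$ by (4).

There is a $B\succeq0$ with $\rho_{(q)}(A,B)\le c$. The function $\rho_{(q)}(A,\cdot)$ is convex. It is also invariant under conjugation by orthogonal matrices that fix the range of $R$ pointwise. After averaging over this group, we may assume that $B=RBR+(M+w)(I-R)$ for a scalar $w$. Then

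$$B-\Sigma=RBR+w(I-R)+E-RER-\eta R.$$

This matrix equals $wI$ on the $p-k$ added coordinates, so $|w|(p-k)^{1/q}\le c\|E-\eta R\|_{(q)}$. Pairing it with $U$ and using $RUR\succeq0$ gives

$$c\|E-\eta R\|_{(q)}\ge\Delta+w\operatorname{tr}\{U(I-R)\}-\eta\operatorname{tr}(UR).$$

The two traces do not depend on $p$. Let $p\to\infty$, so that $w\to0$, and then let $\eta\to0$. ∎

### 3.2 The optimal rule in the spectral norm

The last argument fails in the spectral norm, where the cost of shifting many eigenvalues does not grow with their number. A small downward shift is in fact helpful. Define

$$\Psi(A)=\big(A-(c_*-1)\,t\,I\big)_+ .$$

On the original scale, $\Psi$ keeps the eigenvectors of $\widehat\Sigma$ and replaces $\widehat\gamma_i$ by

$$\max\{\epsilon,\ \widehat\gamma_i-(c_*-1)(\epsilon-\widehat\gamma_1)_+\}.$$

The constant $c_*$ enters through the scalar inequality

$$c\{c+(c-2)s\}\ge1-s^2. \tag{5}$$

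The difference of its two sides is $s^2-c(2-c)s+c^2-1$. The discriminant of this quadratic is $c^4-4c^3+4$, which decreases from $1$ to $-12$ on $[1,2]$. Consequently, (5) holds for all real $s$ when $c=c_*$. When $1\le c<c_*$, it fails at $s=c(2-c)/2\in(0,1)$.

**Lemma 3 (Upper bound).** *For every $A\not\succeq0$, $\rho(A,\Psi(A))\le c_*$.*

*Proof.* Write $c=c_*$ and $b=(c-1)t$. Fix $\Sigma\succeq0$, and put $E=A-\Sigma$ and $X=\Psi(A)-\Sigma$. By homogeneity assume $\|E\|_2=1$, so that $0<t\le1$ by (3).

Let $Q$ project onto the eigenvectors of $A$ with eigenvalue below $b$, and let $N=(bI-A)_+$. Then

$$X=E-bI+N,\qquad 0\preceq N\preceq(b+t)Q,\qquad QXQ=-Q\Sigma Q\preceq0. \tag{6}$$

In particular, $X\succeq-(1+b)I\succeq-cI$. It remains to prove $X\preceq cI$, which is immediate if $Q=I$.

Otherwise, every vector lies in a plane spanned by a unit vector in the range of $Q$ and a unit vector in its kernel. By (6), the compressions of $E$ and $X$ to such a plane have the form

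$$E'=\begin{pmatrix}-s&f\\ f&a\end{pmatrix},\qquad X'=\begin{pmatrix}x&f\\ f&a-b\end{pmatrix},\qquad x\le\min\{0,\,t-s\}.$$

Since $I\pm E'\succeq0$, we have $|s|\le1$, $|a|\le1$ and

$$f^2\le\min\{(1-s)(1+a),\ (1+s)(1-a)\}. \tag{7}$$

The diagonal entries of $cI-X'$ are positive, so it suffices to show that

$$(c-x)(c+b-a)\ge f^2. \tag{8}$$

We first establish

$$(c-x)(c+b-s)\ge1-s^2. \tag{9}$$

If $s\le t$, then $x\le0$ and $b\ge(c-1)s$, so (9) follows from (5). If $s>t$, the left side of (9) is at least

$$(c+s-t)\{c+(c-1)t-s\}.$$

This expression is concave in $t\in[0,s]$. Its endpoint values are $c^2-s^2$ and $c\{c+(c-2)s\}$, and both are at least $1-s^2$. Thus (9) holds.

If $a\le s$, then (7) and (9) give $f^2\le1-s^2\le(c-x)(c+b-a)$, which is (8). If $a>s$, consider

$$(c-x)(c+b-a)-(1+s)(1-a).$$

This is affine in $a$. It is nonnegative at $a=s$ by (9), and also at $a=1$. It is therefore nonnegative on $[s,1]$, and (7) again yields (8). ∎

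**Lemma 4 (Lower bound).** *Let $p\ge2$ and $1\le c<c_*$. There is a diagonal matrix $A\not\succeq0$ such that $\rho(A,B)>c$ for every $B\succeq0$.*

*Proof.* It suffices to treat $p=2$. For larger $p$, pad the matrices below with zeros and compress $B$ to its leading block.

Let $s=c(2-c)/2$ and $f=\sqrt{1-s^2}$. For $M>1$ put $\eta=f^2/(M-s)$ and

$$A=\begin{pmatrix}-s&0\\0&M\end{pmatrix},\qquad \Sigma_0=A+sI,\qquad \Sigma_\pm=\begin{pmatrix}\eta&\pm f\\ \pm f&M-s\end{pmatrix}.$$

The three truths are positive semidefinite, with $\|A-\Sigma_0\|_2=s$ and $\|A-\Sigma_\pm\|_2\le1+\eta$.

Suppose that $B\succeq0$ and $\rho(A,B)\le c$. Comparison with $\Sigma_0$ gives $b_{22}\ge M+s-cs$. For one of the two signs, $X=B-\Sigma_\pm$ therefore satisfies

$$x_{11}\ge-\eta,\qquad x_{22}\ge(2-c)s,\qquad |x_{12}|\ge f.$$

With $c'=c(1+\eta)$ we have $c'I-X\succeq0$. Its determinant gives

$$1-s^2\le(c'+\eta)\{c'+(c-2)s\}.$$

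If such a $B$ existed for every $M$, letting $M\to\infty$ would prove (5). But (5) fails for this pair $(c,s)$. ∎

Lemmas 3 and 4 combine as follows.

**Theorem 2 (Best factor without a support constraint).** *For every $p\ge2$,*

$$\sup_{A\not\succeq0}\ \inf_{B\succeq0}\rho(A,B)=\sup_{A\not\succeq0}\rho(A,\Psi(A))=c_*.$$

The bounds hold for every realization of the initial estimate. Under squared spectral loss, the risk is therefore multiplied by at most $4/3$ under clipping and by at most $c_*^2<1.244$ under $\Psi$. Inequality (1) gives $4$.

## 4. Modification with fixed support

### 4.1 The cost of a prescribed zero

For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal L_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For $G\subseteq H$, define

$$\kappa(G,H)=\sup_{A\in\mathcal L_G,\ A\not\succeq0}\ \ \inf_{B\in\mathcal L_H,\ B\succeq0}\rho(A,B).$$

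The case $H=G$ is the fixed-support problem. We allow the output to have additional zeros, which only strengthens our lower bounds.

A zero entry forces the quadratic form of $B$ to agree on two orthogonal directions. Raising it in one direction then raises it in the other. The next lemma quantifies this effect.

**Lemma 5.** *Let $u$ and $v$ be unit vectors supported on disjoint index sets $J_1$ and $J_2$, and let $z=(u+v)/\sqrt2$. If $B\succeq0$ vanishes on $J_1\times J_2$, then for every symmetric $\Sigma$ and every vector $y$,*

$$\|B-\Sigma\|_2\ge\frac{2u^\top\Sigma v-y^\top\Sigma y}{(1+\|y-z\|_2)^2}.$$

*Proof.* Put $X=B-\Sigma$, $z'=(u-v)/\sqrt2$ and $h=\|y-z\|_2$. Since $u^\top Bv=0$,

$$\|X\|_2\ge z'^\top Xz'=z^\top Xz+2u^\top\Sigma v.$$

Since $B\succeq0$,

$$z^\top Xz\ge y^\top Xy-(2h+h^2)\|X\|_2\ge-y^\top\Sigma y-(2h+h^2)\|X\|_2.$$

Combining the two displays proves the lemma. ∎

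**Theorem 3 (Dichotomy).** *Let $p\ge2$ and $G\subseteq H$. Then*

$$\kappa(G,H)=\begin{cases}c_*&\text{if every connected component of $G$ is a clique in $H$,}\\ 2&\text{otherwise.}\end{cases}$$

*In particular, $\kappa(G,G)=2$ unless $G$ is a disjoint union of cliques.*

*Proof.* An input $A\in\mathcal L_G$ is block diagonal over the components of $G$, and so is $\Psi(A)$. In the first case, $\Psi(A)$ therefore belongs to $\mathcal L_H$, and Lemma 3 gives $\kappa\le c_*$. The input of Lemma 4 is diagonal, so $\kappa\ge c_*$.

In the second case, $A+tI$ gives $\kappa\le2$. For the lower bound, take distinct vertices $i$ and $j$ that are nonadjacent in $H$ but joined by a path in $G$. The path has at least one interior vertex.

Fix $\eta\in(0,1)$. Let $y$ vanish off the path, with $y_i=y_j=1/\sqrt2$. Give the interior vertices equal positive values whose squares sum to $\eta^2$. Define

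$$K=\sum_{\{k,l\}\text{ an edge of the path}}(y_le_k-y_ke_l)(y_le_k-y_ke_l)^\top+\sum_{k\text{ off the path}}e_ke_k^\top.$$

Then $K\in\mathcal L_G$, $K\succeq0$, and $\ker K$ is spanned by $y$. Set

$$A=MK-(1-\eta)(e_ie_i^\top+e_je_j^\top),\qquad \Sigma=A+e_ie_j^\top+e_je_i^\top.$$

We have $y^\top Ay=\eta-1<0$ and $y^\top\Sigma y=\eta$. Hence $A\not\succeq0$, while $\Sigma$ is PD for large $M$ by (F). Also $\|A-\Sigma\|_2=1$.

Apply Lemma 5 with $u=e_i$ and $v=e_j$. Every $B\succeq0$ with $b_{ij}=0$ satisfies

$$\|B-\Sigma\|_2\ge\frac{2-\eta}{(1+\eta)^2}.$$

Letting $\eta\to0$ completes the proof. ∎

The second case uses a single truth for each input, so the bound holds even for a procedure that knows $\Sigma$.

The value $2$ in that case is also exact in the matrix $\ell_1$ norm. This norm dominates the spectral norm on symmetric matrices, and it equals one at both $I$ and $e_ie_j^\top+e_je_i^\top$. Both halves of the argument therefore carry over.

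### 4.2 The choice of $\mu$ and the effect of fill-in

The inputs in Theorem 3 have a spectral range much larger than their deficit. To see what can be gained otherwise, put

$$m(A)=\frac{\gamma_p(A)-\gamma_1(A)}{t}.$$

For an integer $r\ge1$, call $B$ *$r$-local* if $b_{ij}=0$ whenever $i$ and $j$ are more than $r$ steps apart in the support graph of $A$. Thus $r=1$ allows no new off-diagonal entries. Define

$$\kappa_r(m)=\sup_p\ \sup_{A\not\succeq0,\ m(A)\le m}\ \ \inf_{B\succeq0,\ B\text{ is $r$-local}}\rho(A,B).$$

We use two classical facts (Cheney, 1966; Rivlin, 1974). Here $T_r$ is the Chebyshev polynomial of degree $r$.

- If a polynomial $g$ of degree at most $r$ satisfies $|g|\le1$ on $[-1,1]$, then $|g(x)|\le T_r(|x|)$ for real $|x|>1$.
- A $2\pi$-periodic $L$-Lipschitz function is uniformly within $\pi L/\{2(r+1)\}$ of a trigonometric polynomial of degree at most $r$. If the function is even, the polynomial can be taken even.

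**Theorem 4 (Bounded spectral range).** *Let $m>2$.*

1. *$\kappa_1(m)=2m/(m+2)$, and the linear shrinkage $B=\frac m{m+2}(A+tI)$ attains this factor.*
2. *For every $r\ge1$,*
$$1+\frac1{T_r\!\left(\frac{m+2}{m-2}\right)}\ \le\ \kappa_r(m)\ \le\ c_*+\frac{\pi\sqrt{c_*m}}{r+1}.$$

*Proof.* We begin with the upper bound in part 1. Let $\alpha=m/(m+2)>1/2$ and $\delta=\|A-\Sigma\|_2\ge t$. Since $\Sigma\succeq0$,

$$B-\Sigma\preceq\alpha(A+tI-\Sigma)\preceq2\alpha\delta I.$$

Since $A+tI\preceq mtI$ and $(1-\alpha)m=2\alpha$,

$$\Sigma-B=(\Sigma-A)+(1-\alpha)(A+tI)-tI\preceq\{\delta+(2\alpha-1)t\}I\preceq2\alpha\delta I.$$

Hence $\rho(A,B)\le2\alpha$. The matching lower bound is the case $r=1$ of part 2.

For the lower bound in part 2, let $c>\kappa_r(m)$ and $p>2r$. Take $A=(m/4)L_p-I$, where $L_p$ is the Laplacian of the cycle on $p$ vertices. The eigenvalues of $A$ are

$$x_j=-1+\tfrac m2\{1-\cos(2\pi j/p)\},$$

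so $t=1$ and $m(A)\le m$. Choose an $r$-local $B\succeq0$ with $\rho(A,B)\le c$. By convexity we may average $B$ over cyclic shifts. It is then a symmetric circulant of bandwidth at most $r$, so $B=A+g_p(A)$ for a polynomial $g_p$ of degree at most $r$.

Since $B\succeq0$, we have $g_p(-1)\ge1$. The truths $A+I$ and $(A-I)_+$ are both at distance one from $A$. At each $x_j\ge1$ they give $g_p(x_j)-1\ge-c$ and $g_p(x_j)+1\le c$, respectively. Thus

$$|g_p(x_j)|\le c-1\qquad\text{whenever }x_j\in[1,m-1].$$

These nodes become dense in $[1,m-1]$ as $p\to\infty$. Interpolation at $r+1$ well-separated nodes shows that the coefficients of $g_p$ stay bounded. A subsequential limit $g$ satisfies $g(-1)\ge1$ and $|g|\le c-1$ on $[1,m-1]$. After rescaling this interval, the first classical fact gives

$$1\le(c-1)\,T_r\!\left(\frac{m+2}{m-2}\right).$$

For the upper bound in part 2, scale $A$ so that $t=1$, and put $b=c_*-1$. Then

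$$\Psi(A)=A-bI+(bI-A)_+.$$

Parametrize $[-1,m-1]$ by $x=-1+m\sin^2(\theta/2)$. The function $(b-x)_+=\{c_*-m\sin^2(\theta/2)\}_+$ is even and $\sqrt{c_*m}$-Lipschitz in $\theta$. Apply the second classical fact, and raise the approximant by its error bound. This gives a polynomial $P$ of degree at most $r$ with

$$0\le P(x)-(b-x)_+\le\frac{\pi\sqrt{c_*m}}{r+1}\qquad\text{on }[-1,m-1].$$

The matrix $B=A-bI+P(A)$ is $r$-local, and $B\succeq\Psi(A)\succeq0$. Lemma 3, the triangle inequality and (3) give the stated bound. ∎

When $m(A)>2$, taking $m=m(A)$ in part 1 gives the member of the FSPD family with

$$\mu=\epsilon+\frac{\widehat\gamma_p-\widehat\gamma_1}2,\qquad \alpha=\frac{\mu-\epsilon}{\mu-\widehat\gamma_1}.$$

For such inputs, Lemma 2 of Choi et al. shows that all $\mu\ge\mu_{\rm S}=(\widehat\gamma_1+\widehat\gamma_p)/2$ move $\widehat\Sigma$ by the same spectral distance. The error factor distinguishes among these choices. Both $\mu=\mu_{\rm S}$ and $\mu=\infty$ have factor exactly $2$, as the truths $A+tI$ and $(A-tI)_+$ show, respectively. The target displayed above lies between them and has a strictly smaller factor.

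Part 2 identifies the radius of fill-in at which the obstruction disappears. Recall that $T_r(x)=\cosh(r\operatorname{arccosh}x)$ for $x\ge1$, and that $\operatorname{arccosh}\frac{m+2}{m-2}\sim\sqrt{8/m}$. As $m\to\infty$, it follows that $\kappa_r(m)\to2$ if $r/\sqrt m\to0$, whereas $\kappa_r(m)\le c_*+o(1)$ if $r/\sqrt m\to\infty$.

### 4.3 Correctly specified support

The examples so far let the truth be nonzero where the input vanishes. One might hope for a better universal constant when the initial estimate has exactly the right support. This fails already for trees.

**Theorem 5 (Correct support).** *Let $G$ be the star with $d$ leaves. There are matrices $A\not\succeq0$ and $\Sigma_0,\dots,\Sigma_d\succeq0$, all with support graph exactly $G$, such that $\|A-\Sigma_i\|_2=1$ for all $i$ and*

$$\max_{0\le i\le d}\|B-\Sigma_i\|_2\ge\frac2{(1+d^{-1/3})^3}\qquad\text{for every }B\in\mathcal L_G\text{ with }B\succeq0.$$

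*Proof.* Label the center $0$ and the leaves $1,\dots,d$. Put $h=d^{-1/6}$ and $w_i=e_i-he_0$, and define

$$\Sigma_0=2\sum_{i=1}^dw_iw_i^\top,\qquad \Sigma_i=\Sigma_0-\frac{2w_iw_i^\top}{1+h^2},\qquad A=\Sigma_0-I.$$

Each $\Sigma_i$ is a combination of the $w_jw_j^\top$ with positive coefficients, so it is positive semidefinite with support graph $G$. Each $A-\Sigma_i$ is an orthogonal matrix. The vector $y=e_0+h\sum_{i\ge1}e_i$ satisfies $\Sigma_0y=0$, so $A\not\succeq0$.

Let $c$ be the maximum in the statement, and put $D=B-\Sigma_0$. Then $\|D\|_2\le c$. For $i\ge1$, the $(i,i)$ entry of $B-\Sigma_i$ gives $D_{ii}\le c-2/(1+h^2)$. Since $D$ vanishes between distinct leaves,

$$0\le y^\top By=D_{00}+2h\sum_{i\ge1}D_{0i}+h^2\sum_{i\ge1}D_{ii}\le c(1+h\sqrt d)^2-\frac{2h^2d}{1+h^2}.$$

Substituting $h=d^{-1/6}$ proves the claim. ∎

Adding a small multiple of $I$ makes the truths strictly PD and changes the ratios arbitrarily little. Thus, on a large star, retaining zeros that are known to be correct gives a worse guarantee than filling them in with $\Psi$. The construction was suggested by the classical fact that minimal projections onto hyperplanes of $\ell_1^d$ can have norm close to $2$ (Blatter and Cheney, 1974).

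## 5. An application to thresholding estimators

We now show that the factor $2$ occurs for standard estimators computed from data. We return to the original scale, with cut-point $\epsilon$.

Let $S=[s_{ij}]$ be the sample covariance matrix of $n$ independent $N(0,\Sigma_n)$ vectors. Let $\widehat\Sigma=[\phi_\lambda(s_{ij})]$, where

$$\phi_\lambda(s)=0\ \text{ for }|s|<\lambda,\qquad |\phi_\lambda(s)-s|\le\lambda\ \text{ for all }s.$$

Hard, soft and SCAD thresholding satisfy these conditions (Rothman et al., 2009). Let $\mathcal B$ be the set of symmetric matrices $B$ that have $\gamma_1(B)\ge\epsilon$ and retain every off-diagonal zero of $\widehat\Sigma$.

**Theorem 6.** *Let $p$, $k$, $\lambda$ and $\epsilon\in[0,1]$ depend on $n$, with*

$$k\to\infty,\qquad 2k+1\le p,\qquad k\lambda\to0,\qquad \lambda\ge C\sqrt{(\log p)/n},$$

*where $k$ is an integer and $C$ is a sufficiently large absolute constant. There are covariance matrices $\Sigma_n$ with bounded variances, $\gamma_1(\Sigma_n)>\epsilon$ and at most $2k+1$ nonzero entries per row, such that*

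$$\frac{\min_{B\in\mathcal B}\|B-\Sigma_n\|_2}{\|\widehat\Sigma-\Sigma_n\|_2}\longrightarrow2\qquad\text{in probability.}$$

*Proof.* Put $\theta=\lambda/2$. Choose one index, labelled $0$, and disjoint sets $J_1$ and $J_2$ of $k$ further indices each. Let $\Sigma_n=\epsilon I+\Gamma$, where the symmetric matrix $\Gamma$ has entries

$$\Gamma_{ii}=(k+1)\theta,\quad \Gamma_{0i}=\sqrt\theta\quad(i\in J_1\cup J_2),\qquad \Gamma_{ij}=\theta\quad(i\in J_1,\ j\in J_2).$$

Its other diagonal entries are one, and its remaining entries are zero. For large $n$, all variances are at most $2$.

Let $u$ and $v$ be the normalized indicator vectors of $J_1$ and $J_2$. Put $z=(u+v)/\sqrt2$ and $z'=(u-v)/\sqrt2$. On $J_1\cup J_2$, the Schur complement of $\Gamma_{00}$ is

$$(k+1)\theta I-k\theta(zz^\top+z'z'^\top)\succeq\theta I.$$

Hence $\Gamma$ is PD. The vector $y=z-\sqrt{2k\theta}\,e_0$ satisfies $y^\top\Gamma y=\theta$, and $u^\top\Gamma v=k\theta$.

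For Gaussian variables with variances at most $2$, there are positive absolute constants $C_1,C_2,C_3$ such that

$$P(|s_{ij}-\sigma_{ij}|\ge x)\le C_1\exp(-C_2nx^2)\qquad\text{for }0<x\le C_3$$

(Bickel and Levina, 2008). By a union bound, the event $\max_{i,j}|s_{ij}-\sigma_{ij}|<\theta$ has probability tending to one when $C$ is large enough. We work on this event.

Thresholding sets to zero all entries at which $\Sigma_n$ vanishes. It also sets to zero the entries in $J_1\times J_2$ and $J_2\times J_1$, producing the error $-k\theta(uv^\top+vu^\top)$. The remaining errors lie on the diagonal, or at $2k$ entries of row $0$ and their transposes. Each is at most $3\theta$ in absolute value. Therefore

$$\|\widehat\Sigma-\Sigma_n\|_2\le k\theta+3\theta(1+\sqrt{2k})=(1+o(1))k\theta.$$

For $B\in\mathcal B$, Lemma 5 applied to $B-\epsilon I$ and $\Gamma$ gives

$$\|B-\Sigma_n\|_2\ge\frac{(2k-1)\theta}{(1+\sqrt{2k\theta})^2}=(2-o(1))k\theta.$$

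The ratio is thus at least $2-o(1)$. It is at most $2$ by (3), since $\widehat\Sigma+(\epsilon-\widehat\gamma_1)_+I$ belongs to $\mathcal B$. ∎

The minimum is taken over all of $\mathcal B$. The lower bound therefore also covers procedures that return to the data, such as a constrained likelihood refit on the selected support. On the same samples, clipping increases the error by less than 15.5%, and $\Psi$ by less than 11.6%.

## 6. Concluding remarks

Choi et al. close their paper by comparing three nested classes of outputs: all matrices above the cut-point, those with fixed support, and the linear shrinkages. They find that the three classes lie at the same spectral distance from the initial estimate. We have shown that their best dimension-free error factors are $c_*$, $2$ and $2$. The last two classes remain tied, at $2m/(m+2)$, on inputs with $m(A)\le m$ for any $m>2$. In this worst-case sense linear shrinkage is optimal among fixed-support procedures, and the whole gap between $c_*$ and $2$ is due to the zeros.

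Theorems 1–5 use only the symmetry of the input and the eigenvalue bound on the truth. They apply without change to precision matrices, and so also show that the spectral-norm constant in Theorem 4 of Choi et al. is optimal for fixed-support modifications.

Two questions remain open. We have not determined $\kappa_r(m)$ exactly for $r\ge2$. Also, Theorem 5 uses a vertex with many mutually nonadjacent neighbors, and we do not know the best factor when both the estimate and the truth are known to have a given bandwidth.
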